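# Plain Local Training Resists Randomized Servers: Near-Tight Convex Lower Bounds with Fresh Clients or Noisy Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Many federated algorithms leave the clients' gradient descent unchanged and try to save communication by choosing better starting points. We bound what this can achieve when the server is arbitrary and randomized. The losses are convex and $L$-smooth, client gradients differ from the global gradient by at most $\zeta$, and a minimizer has norm at most $D$. In high dimension, with bounded starting points and local step sizes at most $2/L$, the worst-case error after $R$ rounds is $\widetilde\Omega(\min\{LD^2/R^2,\zeta D/\sqrt R\})$ for any number of local steps.

This holds in two settings. In the first, cohorts of size $S$ are sampled from a population of order at least $S^2R^2$, and the server personalizes every starting point and sees every local iterate. In the second, two clients whose losses differ by a linear function receive a common start, and their average reply carries arbitrarily small Gaussian noise.

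In contrast, FedACG with scheduled momentum and enough local steps attains $O(\zeta D/R+\zeta D/\sqrt{SR})$ in the first setting, and $O(\zeta D/R)$ in the second when the noise is small. For large $L$ and large cohorts, its proximal term gives a nearly quadratic saving in rounds that no server in these settings can reproduce.

## 1. Introduction

In federated learning, a server trains a shared model by exchanging messages with clients that keep their data. Communication is usually the scarce resource. FedAvg [20] reduces it by letting each client take many gradient steps before the results are averaged.

Heterogeneous clients drift apart during these steps. Corrections stored on the clients are of little use when participation is rare, so it is attractive to do all the work on the server. Kim, Kim and Han [12] follow this route in FedACG. Their server broadcasts a single lookahead model, and their stateless clients train from it with a proximal penalty centered at that model. In their ablation, the penalty does not help by itself, but does help together with the lookahead.

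This raises a basic question about their design. Could a better choice of starting points make the penalty unnecessary? A server has many options beyond momentum. It can probe clients at random points, inspect their trajectories, and send each participant a different model.

We show that these options do not suffice in the low-participation regime that motivates FedACG. The proof constructs a convex loss on which gradient descent, however long it runs, reveals only two new useful directions. The property survives small perturbations of the starting point, which lets us treat randomized servers.

The contributions are as follows.

- For clients sampled from a large population, we determine the convex minimax error of plain local training up to logarithms, for every cohort size and $\zeta\le LD$. The better of accelerated minibatch SGD and local training with one client per round is nearly optimal.
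- We prove the same optimization lower bound for two permanent clients whose losses differ by a linear function, under any positive level of aggregation noise.
- We show that FedACG with scheduled momentum beats both lower bounds polynomially when $L$ and the cohort are large and the noise is small.

Section 2 reviews earlier work. Section 3 states and discusses the results, and Section 4 concludes. The appendices contain the proofs.

## 2. Related Work

Client-side approaches change the local objective. FedProx [19] adds a proximal penalty, while SCAFFOLD [10] and FedCM [30] add correction vectors. Server-side approaches use momentum [9] or adaptive steps [25]. Khaled et al. [11] analyze outer Nesterov momentum for identically distributed clients. Averaged local updates follow a surrogate gradient for quadratic losses [2], but Charles and Rush [3] show that they need not form a gradient field in general. Our construction turns this failure into a complexity lower bound.

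Known lower bounds for Local SGD [6, 23, 24, 28] concern a prescribed server update. Algorithm-independent bounds are weaker under uniform gradient dissimilarity: the optimization term in [28] is at most of order $\zeta D/R$. The bound in [23] assumes bounded dissimilarity only at the optimum. Woodworth et al. [27] prove a dichotomy between minibatch and single-machine methods for homogeneous stochastic problems. Ours has exact local gradients and disappears when a proximal term is added.

Our upper bound adapts a known technique, Nesterov acceleration on Moreau envelopes [1, 29]. The lower bound is the main contribution. It starts from the classical maximum of shifted coordinates and its smoothing [8, 21], and uses random rotations as in [29]. It also borrows three other ideas:

- the tree factorization of triangular matrices [5, 16];
- the comparison of discrete and continuous gradient flows in [22];
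- the truncated likelihood-ratio argument of [26].

## 3. Proposed Approach

### 3.1. Preliminaries

**Problem setup.** The losses $f_1,\dots,f_N:\mathbb R^d\to\mathbb R$ are convex and $L$-smooth. Their average $F$ has a minimizer $\theta^*$, and

$$\|\theta^*\|\le D,\qquad \|\nabla f_i(\theta)-\nabla F(\theta)\|\le\zeta\quad\text{for all }i,\theta. \tag{1}$$

The error of an output $\hat\theta$ is $\mathbb E F(\hat\theta)-F(\theta^*)$.

**Plain local training.** A plain client receives a starting point and runs exact gradient descent on its loss. The server chooses any finite number of steps and any step sizes in $(0,2/L]$.

The server is an arbitrary measurable randomized algorithm. Its starting points and output have norm at most $\rho$, where $\rho\ge4D$ is arbitrary but independent of $d$. We consider two models with $R$ rounds.

- **Model A (sampled clients).** The population size $N\ge20S^2R^2$ is even. Each round draws an independent uniform cohort of $S$ clients. The server sees their identities, chooses a separate start for each, and observes all local iterates exactly. Step sizes may depend on the observed iterates.
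- **Model B (noisy aggregation).** Here $N=S=2$. Both clients receive the same start and step sizes. The server sees the average final iterate plus independent $\mathcal N(0,\sigma^2I/d)$ noise. The noise level $\sigma>0$ is arbitrary but independent of $d$.

**FedACG algorithm.** Set $\theta^0=m^0=0$. In round $t$ the server broadcasts $y^t=\theta^{t-1}+\lambda_tm^{t-1}$. Each participant takes $K$ gradient steps from $y^t$ on $f_i+\frac\beta2\|\cdot-y^t\|^2$. With $\Delta^t$ the received average displacement, the server sets $m^t=\lambda_tm^{t-1}+\Delta^t$ and $\theta^t=\theta^{t-1}+m^t$. This is Algorithm 1 of [12] with exact gradients and a round-dependent momentum coefficient.

### 3.2. A lower bound for randomized servers

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Fix $L,\zeta,D>0$, $R\ge1$, and the remaining parameters of Model A or B. For all sufficiently large $d$, every server with plain clients has an instance satisfying (1) on which its error is at least*

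$$c\min\left\{\frac{LD^2}{R^2\log^{12}(2R)},\ \frac{\zeta D}{\sqrt R\log^6(2R)}\right\}.$$

*In Model B, the difference $f_1-f_2$ can be taken linear.*

The usual hard function $\max_j(x_j-j/T)$ does not prove this. A long gradient trajectory lowers the leading coordinates and soon exposes many others.

We give each client auxiliary coordinates in which its trajectory follows a spiral. The spiral exerts a nonsymmetric feedback that keeps the descent on coordinates already known to the server. A spiral works only on one time scale, so we combine logarithmically many of them. A drifting clock coordinate passes control from each to the next.

### 3.3. Convergence analysis of FedACG

Define $a_0=0$ and $a_t=(1+\sqrt{1+4a_{t-1}^2})/2$, and put $v=\frac{N-S}{S(N-1)}$.

**Theorem 2.** *Assume (1), independent uniform cohorts, and aggregation noise of level $0\le\sigma\le D/(16R^2)$. Run FedACG with $\lambda_1=0$, $\lambda_t=(a_{t-1}-1)/a_t$ for $t\ge2$, local step size $1/(L+\beta)$, and*

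$$\beta=\frac{\zeta R\sqrt{1+vR}}D,\qquad K\ge\Big(1+\frac L\beta\Big)\ln\Big(64R^2\Big(1+\frac L\beta\Big)\Big).$$

*Then the error of $\theta^R$ is at most $12\zeta D\sqrt{1+vR}/R+L\sigma^2/2$.*

**Corollary 3.** *In Model A with $\zeta\le LD$ and sufficiently large $d$, the minimax error with plain clients is, up to factors polylogarithmic in $R$,*

$$\min\left\{\frac{LD^2}{R^2}+\frac{\zeta D}{\sqrt{SR}},\ \frac{\zeta D}{\sqrt R}\right\}.$$

### 3.4. Discussion

**Comparison with FedACG.** Fix a small target error $\varepsilon$ and suppose $L\ge\zeta^4D^2/\varepsilon^3$. In both models, plain clients need $\widetilde\Omega(\zeta^2D^2/\varepsilon^2)$ rounds. In Model A, enlarging the cohort then saves at most logarithmic factors. FedACG needs $O(\zeta D/\varepsilon)$ rounds in Model A once $S\ge\zeta D/\varepsilon$, and in Model B once $\sigma$ is small enough.

**Scope.** The results are worst-case statements. The dimension used for Model B is at least exponential in $R$. Theorem 1 does not cover local momentum or correction vectors inside the local steps. It also leaves open noiseless aggregation with a randomized server, and servers that address the same clients individually in many rounds.

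## 4. Conclusion

With sampled clients or noisy aggregation, choosing starting points cannot make plain local training match FedACG's convex worst-case rate, even with randomization. In these settings the proximal term is what allows long local runs and server acceleration to work together.

## A. Lower Bound for Plain Local Training

### A.1. Preliminary Lemmas

**Lemma 1 (gradient descent as an approximate flow).** *Let $f$ be finite and convex, with a subgradient of norm at most $V$ at $\theta_0$. Let $M(\theta)=\min_p\{f(p)+\frac\ell2\|p-\theta\|^2\}$. Consider $\theta_{i+1}=\theta_i-\eta_ig_i$, where $g_i=\nabla M(\theta_i)$ and $0<\eta_i\le1/\ell$. Put*

$$p_i=\theta_i-g_i/\ell,\qquad Q_i(\theta)=f(p_i)+\langle g_i,\theta-p_i\rangle.$$

*Then $\|g_i\|\le V$, $\ 0\le(f-M)(\theta_0)\le V^2/(2\ell)$, and*

$$\sum_i\int_0^{\eta_i}(f-Q_i)(\theta_i-tg_i)\,dt\le\frac{V^2}{2\ell^2}.$$

*Proof.* We have $g_i\in\partial f(p_i)$. Monotonicity gives $\|g_0\|\le V$, and co-coercivity of $\nabla M$ gives $\|g_{i+1}\|\le\|g_i\|$. The subgradient inequality at $\theta_0$ bounds $(f-M)(\theta_0)$.

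Let $e_i=(f-Q_i)(\theta_i)$ and $d_i=(f-M)(\theta_i)=e_i+\|g_i\|^2/(2\ell)$. The function $f-Q_i$ is convex, nonnegative and zero at $p_i$. Its value at $\theta_i-tg_i$ is therefore at most $(1-\ell t)e_i$. Hence

$$f(\theta_{i+1})\le(1-\ell\eta_i)e_i+M(\theta_i)+\|g_i\|^2/(2\ell)-\eta_i\|g_i\|^2.$$

Since $M(\theta_{i+1})\ge M(\theta_i)-\eta_i\|g_i\|^2$, we obtain $d_{i+1}\le d_i-\ell\eta_ie_i$. Thus $\sum_i\eta_ie_i\le d_0/\ell$. $\square$

Let $T=2^h$ with $h\ge8$. Identify $1,\dots,T$ with the ordered leaves of a complete binary tree. An internal node $n$ has height $|n|\in\{1,\dots,h\}$, left child $n0$ and right child $n1$. For $\mu\in\mathbb R^T$, let $\mu(n)$ be the sum of its entries below $n$.

For $j<i$, let $A_{ji}$ be minus the height of the lowest common ancestor of $j$ and $i$. Set $A_{ji}=0$ otherwise. Define

$$(W\mu)_n=\frac{\sqrt{|n|}}h\big(\mu(n1)+\mathrm i\,\mu(n0)\big),\qquad \mathcal E(\mu)=\sum_{n\ne\mathrm{root}}\mu(n)^2.$$

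The last sum includes the leaves. Complex inner products conjugate their first argument.

**Lemma 2 (tree matrix).** *Let $\mu,\tilde\mu$ be probability vectors and $\Delta=\tilde\mu-\mu$.*

1. *$\Delta^\top A\Delta=\mathcal E(\Delta)/2$, $\ \|\Delta\|^2\le\mathcal E(\Delta)$, $\ \|W\Delta\|^2\le\mathcal E(\Delta)/h$, and $\|W\mu\|\le1$.*
2. *$\tilde\mu^\top A\mu-\mu^\top A\tilde\mu=h^2\operatorname{Im}\langle W\tilde\mu,W\mu\rangle$.*
3. *For $0\le u\le1$, the entries of $A\mu-u\mu$ are nondecreasing.*
4. *Suppose $x^\circ_j\le x^\circ_k-o$ for all $j>k$. There are a scalar $\alpha$ and a probability vector $\mu$ supported on $\{1,\dots,k\}$ such that $x^\circ_j\le\alpha+(A\mu)_j-o\mathbf 1_{j>k}$ for all $j$, with equality on the support of $\mu$.*

*Proof.* We have $\tilde\mu^\top A\mu=-\sum_n|n|\,\tilde\mu(n0)\mu(n1)$, which gives part 2.

For part 1, substitute $2\Delta(n0)\Delta(n1)=\Delta(n)^2-\Delta(n0)^2-\Delta(n1)^2$. The root term vanishes, and every other square has coefficient $1/2$. The norm bounds follow from the definitions, using $\|W\mu\|^2\le h^{-2}\sum_{j\le h}j$.

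For part 3, each column of $A$ is nondecreasing and $A_{j-1,j}\le-1$. Hence $(A\mu)_j-(A\mu)_{j-1}\ge\mu_j$.

For part 4, Kakutani's theorem gives a probability vector $\mu$ on $\{1,\dots,k\}$ supported on the maximizers of $(x^\circ-A\mu)_j$ over that set. Let $\alpha$ be the maximum. Since $(A\mu)_j=0$ for $j\ge k$, we have $\alpha\ge x^\circ_k$, which handles $j>k$. $\square$

### A.2. Proof of Theorem 1

The next lemma is proved in Section A.3.

**Lemma 3 (hard loss).** *There are $1\le V=O(h^{11/2})$ and a finite-dimensional Euclidean space $\mathcal H$ with the following property. Put*

$$\delta=\frac1{100VT},\qquad\ell=\frac{2V}\delta,\qquad D_0=3\sqrt{(h+2)T}.$$

*Some convex, $V$-Lipschitz, $\ell$-smooth function $\psi$ on $\mathbb R^T\times\mathcal H$ satisfies:*

1. *$\psi(\cdot,0)$ has a minimizer $x^*$ of norm at most $D_0$ and value at most $-2$. If $x_T\ge-\delta$, then $\psi(x,0)\ge-3/2$.*
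2. *Let $1\le k<T$ and $x'_j=0$ for $j\ge k$. Run gradient descent with steps in $(0,1/\ell]$ from any point within $\delta$ of $(x',0)$. At every iterate, including the start, $\partial\psi/\partial x_j=0$ for all $j\ge k+2$.*

Take the smallest power of two $T\ge\max\{256,2R+1\}$. In each model we construct random instances with smoothness at most $3\ell$, dissimilarity at most $4V$ and radius $D_0$. For steps at most $1/(3\ell)$, we show that the output is $1/2$-suboptimal with probability at least $0.9$.

This suffices. Replace each loss by $a f_i(D_0\theta/D)$, where

$$a=\min\{LD^2/(6\ell D_0^2),\ \zeta D/(4VD_0)\}.$$

The new losses are $L$-smooth and satisfy (1). Steps at most $2/L$ correspond to original steps at most $1/(3\ell)$. Since $\ell D_0^2=O(h^{12}T^2)$ and $VD_0=O(h^6\sqrt T)$, the error $0.45a$ has the required size. Averaging then gives a fixed instance.

Below, $\rho$ and $\sigma$ are expressed in the original units. We condition on the server's randomness.

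**Model A.** Draw a uniformly random orthonormal frame $(U,U_1,\dots,U_{N/2})$ in $\mathbb R^d$. Here $U$ has $T$ columns, each $U_p$ has $\dim\mathcal H$ columns, and $n$ denotes the total number of columns. The two clients of pair $p$ have losses

$$\psi(U^\top\theta,\pm U_p^\top\theta).$$

By convexity, $F(\theta)\ge\psi(U^\top\theta,0)$, with equality on the range of $U$. So $Ux^*$ minimizes $F$.

The probability that some pair appears in two different rounds is at most $S^2R^2/N\le1/20$. Condition on cohorts for which this does not happen.

Consider a modified interaction in which the losses used in round $t$ replace coordinates $j>2t$ of $U^\top\theta$ by zero. Regard the output as a starting point of round $R+1$. Each starting point of round $t$ then depends only on the first $2t-2$ columns of $U$ and the frames of pairs seen earlier.

Given those columns, the others are uniformly distributed in their orthogonal complement. The expected squared norm of the starting point's projection on them is at most $\rho^2n/(d-n)$. For large $d$, Markov's inequality makes all $SR+1$ projections at most $\delta$ with probability at least $19/20$.

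On this event the true and modified interactions coincide. Indeed, Lemma 3 applies with $k=2t-1$ to both the true start and its truncation. Both gradient descent runs therefore have zero derivatives in coordinates $j>2t$. If their current iterates differ only in these coordinates, co-coercivity forces their gradients to be equal. Induction over steps and rounds proves the claim.

Since $T>2R$, the output satisfies $|(U^\top\hat\theta)_T|\le\delta$. By Lemma 3 it is $1/2$-suboptimal.

**Model B.** Put $\varpi=5V^2/\ell$. On $\mathbb R^T\times\mathcal H\times\mathbb R$, define

$$F_0(x,H,b)=\max_{0\le\chi\le1}\big\{\chi(\psi(x,H)+2Vb)+(1-\chi)(\psi(x,-H)-2Vb)+\varpi\chi(1-\chi)\big\},$$

and let $f_\pm=F_0\mp4Vb$. The maximizing $\chi$ is $\frac12+\Gamma/(2\varpi)$ clipped to $[0,1]$, where $\Gamma=\psi(x,H)-\psi(x,-H)+4Vb$.

Since $\|\nabla\Gamma\|^2\le20V^2$, the convex function $F_0$ is $3\ell$-smooth. It is even in $(H,b)$, so

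$$F_0(x,H,b)\ge F_0(x,0,0)=\psi(x,0)+\varpi/4. \tag{2}$$

Start client $+$ at $(x',0,0)$, with $x'$ supported on the first $2t-2$ coordinates. Let $\tau$ be the sum of its step sizes so far. Then $b\ge2V\tau$, and $(x,H)$ has moved by at most $V\tau$. Thus $\Gamma\ge6V^2\tau$, and $\chi=1$ once $\tau\ge1/\ell$.

Up to and including the first such iterate, both $(x,\pm H)$ are within $\delta$ of $(x',0)$. Afterwards $(x,H)$ follows gradient descent on $\psi$. By Lemma 3, the coordinates $x_j$ with $j>2t$ never move. Client $-$ follows the mirror trajectory.

Let $G$ map a start to the average displacement. We have shown that $G(x',0,0)$ is supported on the first $2t$ coordinates. Gradient steps are nonexpansive, so $G$ is $2$-Lipschitz.

Now use the losses $f_\pm(U^\top\theta)$, where $U$ is a uniformly random frame with $n=T+\dim\mathcal H+1$ columns. Let $\Pi_t$ retain the first $2t-2$ coordinates. For the start $\theta_t$ of round $t$, put $r_t=\|(I-\Pi_t)U^\top\theta_t\|$. Again $\theta_{R+1}$ is the output.

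Define a reference interaction, with law $\mathbb P_0$, whose mean displacement is $UG(\Pi_tU^\top\theta_t)$. Under this law, $\theta_t$ depends on $U$ only through its first $2t-2$ columns. Concentration on the sphere gives, for $d\ge2n$,

$$\mathbb P_0(r_t>z)\le2n\exp\big(-dz^2/(4n\rho^2)\big).$$

Set $g=\max\{2,8\sqrt n\rho/\sigma\}$ and $\delta_t=\delta g^{t-R-1}$. Let $\mathcal A_t$ be the event that $t$ is the first round with $r_t>\delta_t$.

Given $U$ and the past, the true and reference means in round $s$ differ by at most $2r_s$. The conditional second moment of their Gaussian likelihood ratio is therefore at most $\exp(4dr_s^2/\sigma^2)$. Restrict to the event that $r_s\le\delta_s$ for all $s<t$. The likelihood ratio of the first $t-1$ replies then has restricted second moment at most

$$\exp\Big(\frac{4d}{\sigma^2}\sum_{s<t}\delta_s^2\Big)\le\exp\Big(\frac{d\delta_t^2}{8n\rho^2}\Big).$$

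Cauchy–Schwarz gives $\mathbb P(\mathcal A_t)^2\le2n\exp(-d\delta_t^2/(8n\rho^2))$, which tends to zero as $d$ grows. For large $d$, we thus have $r_{R+1}\le\delta$ with probability at least $0.9$. Inequality (2) and Lemma 3 finish the proof. $\square$

### A.3. Construction of the hard loss

We first build one time scale. Put

$$\omega=1+\mathrm ih^2,\qquad C=2|\omega|^2,\qquad\Lambda=C^2+|\omega|^2/2,\qquad w(u)=u^{\omega/2}.$$

For a probability vector $\mu$, set

$$\pi(\mu)=\sqrt{2-\|\mu\|^2},\qquad\xi(\mu)=\big(W\mu,\sqrt{2-\|W\mu\|^2}\big)\in\mathbb C^T.$$

Write $\nu\preceq\mu$ if $\nu$ is a probability vector whose partial sums are at least those of $\mu$. Let $\nu_{>k}=\sum_{j>k}\nu_j$.

Fix $0<4\delta\le s\le1$. For $\nu\preceq\mu$ and $\delta^2/s^2\le u\le1/8$, define an affine function on $\mathbb R^T\times\mathbb R\times\mathbb C^T\times\mathbb R$:

$$\begin{aligned}P_{\nu,\mu,u}(X,r,z,c)={}&\langle\nu,X\rangle+\pi(\mu)r+\operatorname{Re}\langle w'(u)\xi(\mu),z\rangle+\frac{Cc}{\sqrt u}\\&-\tfrac12\mu^\top A\mu-\Lambda\ln\frac{us^2}{\delta^2}-2C.\end{aligned}$$

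Call the functions $\theta\mapsto sP_{\nu,\mu,u}(\theta/s)$ *pieces*, and let $\varphi_s$ be their maximum.

**Lemma 4 (one time scale).** *Let $x^\circ\in\mathbb R^T$, $m=\max_jx^\circ_j$, $\theta^\circ=(x^\circ,0,0,0)$ and $B=2\Lambda\ln(1/\delta)+9C^2$.*

1. *Within distance $\delta$ of $\theta^\circ$, we have $\varphi_s\le m-s$. Within distance $2Cs$, we have $\varphi_s\ge m-Bs$.*
2. *Suppose $x^\circ_j\le x^\circ_k-o$ for $j>k$, where $o>0$. Let $Q_\tau$ be a convex combination of pieces, piecewise constant in $\tau$. Let $\dot\theta=-\nabla Q_\tau$ for a time at most $s/16$, starting within $\delta$ of $\theta^\circ$. If $\int(\varphi_s-Q_\tau)(\theta(\tau))\,d\tau\le\delta^2$, then $\theta$ stays within $3Cs/2$ of $\theta^\circ$, and $\sum_{j>k}X_j$ decreases by at most $3C^2\delta^2/o$.*

*Proof.* Divide space, time, $\delta$ and $o$ by $s$. Since $\ln(s/\delta)\le\ln(1/\delta)$, it suffices to treat $s=1$ and $\delta\le1/4$.

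We have $\|\nabla P_{\nu,\mu,u}\|^2\le3+\Lambda/u\le9C^2/(4u)$ and $-\frac12\mu^\top A\mu\le h/4$. Within distance $\delta$, every piece is therefore at most $m+h/4-C/2\le m-1$. For the lower bound, take $u=1/8$ and let $\nu=\mu$ be the point mass at a largest entry of $x^\circ$. This proves part 1.

For part 2, take $\mu$ and $\alpha$ from Lemma 2(4). Consider the curve

$$\gamma(u)=\big(x^\circ-u\mu,\ -u\pi(\mu),\ -w(u)\xi(\mu),\ -2C\sqrt u\big).$$

It satisfies $\gamma'(u)=-\nabla P_{\mu,\mu,u}$ and $\|\gamma(u)-\theta^\circ\|^2\le5C^2u$. We claim that, for $\delta^2\le u\le1/8$, every piece satisfies

$$P_{\nu,\tilde\mu,\tilde u}(\gamma(u))-P_{\mu,\mu,u}(\gamma(u))+o\,\nu_{>k}\le0. \tag{3}$$

By Lemma 2(3)–(4) and $\nu\preceq\tilde\mu$,

$$\langle\nu,x^\circ-u\mu\rangle+o\,\nu_{>k}\le\alpha+\langle\tilde\mu,A\mu-u\mu\rangle,$$

with equality for $\nu=\tilde\mu=\mu$. Write

$$\mathcal E=\mathcal E(\tilde\mu-\mu),\qquad Z=\|\xi(\tilde\mu)-\xi(\mu)\|^2,\qquad E=\langle\xi(\tilde\mu),\xi(\mu)\rangle-2.$$

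The function $\sqrt{2-\|\cdot\|^2}$ is $1$-Lipschitz on the unit ball, so $Z\le2\mathcal E/h\le\mathcal E/4$. Also $\operatorname{Re}E=-Z/2$, $|E|^2\le2Z$ and $|E|\le4$.

Put $\varrho=\frac12\ln(u/\tilde u)$, $\kappa_0=\bar\omega/2$ and $\kappa=\overline{w'(\tilde u)}w(u)=\kappa_0e^{\omega\varrho}$. The left side of (3) is at most $I_1+I_2+I_3+I_4$, where Lemma 2 gives

$$\begin{aligned}
I_1&=\tilde\mu^\top A\mu-\tfrac12\tilde\mu^\top A\tilde\mu-\tfrac12\mu^\top A\mu=-\mathcal E/4+\tfrac{h^2}2\operatorname{Im}E,\\
I_2&=u\big(2-\langle\tilde\mu,\mu\rangle-\pi(\tilde\mu)\pi(\mu)\big)\le u\|\tilde\mu-\mu\|^2\le\mathcal E/8,\\
I_3&=-\operatorname{Re}(\kappa_0E)=Z/4-\tfrac{h^2}2\operatorname{Im}E,\\
I_4&=-\operatorname{Re}\big((\kappa-\kappa_0)E\big)-2\operatorname{Re}(\kappa-\kappa_0)-2C^2(e^\varrho-1)+2\Lambda\varrho.
\end{aligned}$$

The imaginary parts cancel, which is the purpose of the spiral. Therefore

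$$I_1+I_2+I_3\le-Z/4\le-|E|^2/8.$$

Let $Y=e^\varrho-1$ and $J=e^\varrho-1-\varrho$. Then $J\ge\frac14\min\{Y^2,|Y|\}$. Taylor's integral formula gives

$$|e^{\omega\varrho}-1-\omega\varrho|\le|\omega|^2J,\qquad|\kappa-\kappa_0|\le|\omega|^2|Y|/2.$$

The terms linear in $\varrho$ cancel by the definition of $\Lambda$, so

$$I_4\le|\kappa-\kappa_0||E|+(|\omega|^3-2C^2)J.$$

Finally,

$$|\kappa-\kappa_0||E|-|E|^2/8\le\min\{2|\kappa-\kappa_0|^2,4|\kappa-\kappa_0|\}\le2|\omega|^4J.$$

Since $2C^2=8|\omega|^4$, this proves (3).

Now compare $\theta(\tau)$ with $\gamma(u)$ at $u=\delta^2+\tau\le1/8$. Let $P=P_{\mu,\mu,u}$, and let $\bar\nu$ be the $X$-part of $\nabla Q_\tau$. By (3),

$$\frac d{d\tau}\frac12\|\theta-\gamma\|^2=Q_\tau(\gamma)-P(\gamma)+P(\theta)-Q_\tau(\theta)\le-o\,\bar\nu_{>k}+(\varphi_1-Q_\tau)(\theta).$$

The initial distance is at most $(1+\sqrt5C)\delta$. Integration yields

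$$\tfrac12\|\theta-\gamma\|^2+o\int\bar\nu_{>k}\,d\tau\le3C^2\delta^2.$$

Both conclusions follow, using $\sqrt6/4+\sqrt{5/8}<3/2$. $\square$

**Proof of Lemma 3.** Put $q=h+2$, $o=1/T$, $\vartheta=c_0h^{9/2}$ and $V=2q\vartheta$. Define $\delta$ and $\ell$ as in the statement. Since $B=O(h^8(h+\ln c_0))$, a large absolute constant $c_0$ ensures $\vartheta^2\ge50B$. In particular, $V\ge C$.

*Definition.* Let $s_l=2^l/T$. Use $q$ disjoint blocks of variables $\theta^{(l)}$, each with a part $X^{(l)}\in\mathbb R^T$, and one clock variable $y$. Set

$$\phi_0=\max_jX^{(0)}_j,\qquad\phi_l=\varphi_{s_l}\ \ (1\le l\le h),\qquad\phi_{h+1}=\max\{0,\max_jX^{(h+1)}_j\}-2,$$

and

$$f=\max_{0\le l\le h+1}\big\{\phi_l(\theta^{(l)})-(q-l)\vartheta y\big\}.$$

Identify $(x,0)$ with the point at which every $X^{(l)}$ equals $x^\circ=(x_j/\sqrt q-j/T)_j$ and all other variables vanish. This is an affine isometry. Let $\mathcal H$ be the orthogonal complement of its direction space. Let $M$ be the envelope of $f$ from Lemma 1.

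*Initial gradients.* Fix any $x$, and put $m=\max_jx^\circ_j$. Within distance $\delta$ of $(x,0)$, each clock term has magnitude at most $V\delta/2$. Moreover, $\phi_0\ge m-\delta$, while $\phi_l\le m-2o$ for $1\le l\le h$.

Only blocks $0$ and $h+1$ can therefore be active there. So $f$ has a subgradient of norm at most $V$, and Lemma 1 applies to every run starting in this neighborhood.

Define

$$\psi(\theta)=\sup_{\|g\|\le V}\{\langle g,\theta\rangle-M^*(g)\},$$

where $M^*$ is the convex conjugate. This function is convex, $V$-Lipschitz and $\ell$-smooth. It has the same value and gradient as $M$ wherever $\|\nabla M\|\le V$. It remains to verify both properties for $M$.

*Property 1.* We have $f(x,0)=\max\{m,-2\}$ and $0\le(f-M)(x,0)\le o/400$. If $x_T\ge-\delta$, then $m\ge-1-\delta$, which gives the lower bound.

At $x^*=-3\sqrt q\,\mathbf 1$, only the constant piece of $\phi_{h+1}$ is active within distance $\delta$. The proximal point lies in this neighborhood. Hence $\nabla_xM(x^*,0)=0$ and $M(x^*,0)\le-2$.

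*Property 2.* Take $x=x'$ and use the notation of Lemma 1. Put $t_i=\sum_{i'<i}\eta_{i'}$.

The function $f$ is the maximum of a compact family of affine functions. Thus $Q_i$ is a convex combination of members active at $p_i$. Let $\chi_{l,i}$ be the weight of block $l$. When it is positive, let $Q_{l,i}$ be the normalized combination of that block's pieces.

Give block $l$ its own time, which advances by $\chi_{l,i}\eta_i$ in step $i$. In this time the block moves with velocity $-\nabla Q_{l,i}$. Also

$$\chi_{l,i}(\phi_l-Q_{l,i})\le f-Q_i.$$

By Lemma 1, each block $1\le l\le h$ satisfies the integral hypothesis of Lemma 4.

Since $\nabla Q_{l,i}\in\partial\phi_l(p_i^{(l)})$, we have $\phi_l(p_i^{(l)})\le\phi_l(\theta_i^{(l)})$. The next iterate lies between these two points. Convexity and induction give $\phi_l(p_i^{(l)})\le m+\delta$ for all $l\le h$.

We claim that

$$\chi_{l,i}>0\ \text{ and }\ l\le h\quad\Longrightarrow\quad t_i+1/\ell\le s_l/16. \tag{4}$$

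Assume this for earlier steps. Each block $1\le l\le h$ has then used own time at most $s_l/16$. Lemma 4 and $\|p_i-\theta_i\|\le\delta/2$ give $\phi_l(p_i^{(l)})\ge m-Bs_l$.

Put $\tau=t_i+1/\ell$. At $p_i$ the clock satisfies $y\ge\vartheta\tau-\delta$. If block $l$ is active, then $\phi_l-\phi_{l+1}\ge\vartheta y$ there. For $l<h$, this yields

$$\vartheta^2\tau\le(\vartheta+1)\delta+2Bs_l\le(2B+1)s_l.$$

For $l=h$, use $\phi_{h+1}\ge m-\delta-\tau-2$ to obtain $(\vartheta^2-1)\tau\le3$. Both bounds imply (4), since $\vartheta^2\ge50B$ and $s_h=1$.

All $X$-coordinates are nonincreasing, and none is larger at $p_i$ than at $\theta_i$. For block $0$, apply (4). For blocks $1,\dots,h$, apply Lemma 4 and $3C^2\delta^2/o+\delta/2\le o/16$. In either case, at every $p_i$,

$$X^{(l)}_{k+1}\ge x^\circ_{k+1}-\delta-o/16>x^\circ_{k+1}-o+\delta\ge X^{(l)}_j\qquad(j\ge k+2).$$

An active piece cannot put mass on such a coordinate $j$. Moving that mass to $k+1$ would strictly increase its value, and would preserve $\nu\preceq\mu$. In the last block these coordinates are negative, so they are inactive too. Hence $\partial M/\partial x_j=0$ for all $j\ge k+2$. $\square$

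## B. Convergence of FedACG and Matching Bounds

### B.1. Proof of Theorem 2

Put $\gamma=1/\beta$ and $F^*=F(\theta^*)$. A bar denotes an average over all clients. The functions $F-f_i$ are $\zeta$-Lipschitz and sum to zero. For arbitrary points $q_i$, it follows that

$$\overline{F(q_i)}\le\overline{f_i(q_i)}+\frac1{2\gamma}\overline{\|q_i-\bar q\|^2}+\frac{\gamma\zeta^2}2. \tag{5}$$

Let $\Phi$ be the average of the envelopes $\min_p\{f_i(p)+\|p-\cdot\|^2/(2\gamma)\}$. It is convex and $1/\gamma$-smooth, and $\Phi(\theta^*)\le F^*$.

In round $t$, let $p_i$ be the exact proximal point and $q_i$ the local output, defined for every client. Put

$$G_t=\nabla\Phi(y^t)=(y^t-\bar p)/\gamma,\qquad\Psi_t=\Phi(y^t)-\gamma\|G_t\|^2/2.$$

Applying (5) to the points $p_i$ gives $\Psi_t\ge F^*-\gamma\zeta^2/2$.

**Update errors.** Set $\epsilon_0=[64R^2(1+L/\beta)]^{-1}$ and $r_t=\|y^t-\theta^*\|+\gamma\zeta$. The proximal residual is nonexpansive and $\|\nabla f_i(\theta^*)\|\le\zeta$, so $\|y^t-p_i\|\le r_t$. Linear convergence of the local solver gives $\|q_i-p_i\|\le\epsilon_0r_t$.

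Each $p_i$ is within $\gamma\zeta$ of the proximal point of $F$. Write $\|\cdot\|_2$ for the root mean square norm. We therefore have

$$\Delta^t=-\gamma G_t+n_t+e_t,\qquad\|n_t\|_2^2\le v\gamma^2\zeta^2,\qquad\|e_t\|_2\le\epsilon_0\|r_t\|_2+\sigma,$$

where the sampling error $n_t$ has conditional mean zero.

**Potential.** Recall that $a_t^2-a_t=a_{t-1}^2$ and $t/2\le a_t\le t$. Define $z^0=0$ and $z^t=z^{t-1}+a_t\Delta^t$. The recursion of FedACG gives

$$y^t=(1-1/a_t)\theta^{t-1}+z^{t-1}/a_t,\qquad\theta^t=(1-1/a_t)\theta^{t-1}+z^t/a_t.$$

Set $\hat z^t=z^{t-1}-a_t\gamma G_t$ and

$$\mathcal W_t=\|\hat z^t-\theta^*\|_2^2+2\gamma a_t^2\,\mathbb E(\Psi_t-F^*).$$

Convexity of $\Phi$ at $y^t$ yields

$$\mathcal W_t\le\|z^{t-1}-\theta^*\|_2^2+2\gamma a_{t-1}^2\,\mathbb E(\Phi(\theta^{t-1})-F^*).$$

Smoothness gives $\Phi(\theta^t)\le\Psi_t+\|n_t+e_t\|^2/(2\gamma)$. Hence $\mathcal W_1\le D^2$ and

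$$\mathcal W_{t+1}-\mathcal W_t\le\|z^t-\theta^*\|_2^2-\|\hat z^t-\theta^*\|_2^2+a_t^2\|n_t+e_t\|_2^2. \tag{6}$$

Put $b=3R^2v\gamma^2\zeta^2+D^2/R$. We prove by induction that $\mathcal W_t\le D^2+(t-1)b$ and $\|z^s-\theta^*\|_2\le3D$ for $s<t$.

The point $y^t$ is a fixed convex combination of these $z^s$. Thus $\|r_t\|_2\le4D$ and $a_t\|e_t\|_2\le D/(8R)$. Using $R^2\gamma^2\zeta^2(1+vR)=D^2$, we get

$$\|\hat z^t+a_tn_t-\theta^*\|_2^2\le\mathcal W_t+R^2(1+v)\gamma^2\zeta^2\le5D^2.$$

So $\|z^t-\theta^*\|_2\le3D$. The right side of (6) is at most

$$3R^2v\gamma^2\zeta^2+\frac{\sqrt5D^2}{4R}+\frac{3D^2}{64R^2}\le b.$$

This completes the induction. In particular, $\mathbb E\Psi_R-F^*\le10D^2/(\gamma R^2)$.

**The last round.** Convexity, uniform sampling and smoothness give $\mathbb EF(\theta^R)\le\mathbb E\overline{F(q_i)}+L\sigma^2/2$. By (5) and the local error bound,

$$\overline{F(q_i)}\le\Psi_R+\big((L+\beta)\epsilon_0^2/2+\beta\epsilon_0\big)r_R^2+\gamma\zeta^2/2.$$

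The error is therefore at most $11D^2/(\gamma R^2)+\gamma\zeta^2/2+L\sigma^2/2$. Substituting $\gamma$ proves the theorem. $\square$

### B.2. Proof of Corollary 3

**Upper bounds.** One local step provides an unbiased gradient of variance at most $\zeta^2/S$. Accelerated stochastic approximation over the ball of radius $D$ then has error $O(LD^2/R^2+\zeta D/\sqrt{SR})$ [17].

For the other bound, use one uniformly chosen client per round. Give it steps at most $1/L$ with sum $\tau=D/(\zeta\sqrt R)$. From a start $y$, the standard gradient descent estimate is

$$f_i(q_i)-f_i(\theta^*)\le\frac{\|y-\theta^*\|^2-\|q_i-\theta^*\|^2}{2\tau}.$$

By nonexpansiveness, each $q_i$ is within $\tau\zeta$ of the corresponding iterate for $F$. Hence $\overline{(F-f_i)(q_i)}\le\tau\zeta^2$.

Start at zero, project each reply onto the ball of radius $D$ to get the next start, and output the average reply. This output has norm at most $4D$. Telescoping bounds its error by $D^2/(2\tau R)+\tau\zeta^2=O(\zeta D/\sqrt R)$.

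**Lower bound.** In view of Theorem 1, it remains to prove the usual statistical term. Choose a multiple $p$ of $2/N$ between $1/(10\sqrt{SR})$ and $1/(5\sqrt{SR})$. In one coordinate, take

$$f_i(\theta)=\frac{p\zeta}{4D}\theta^2+\frac{\zeta\epsilon_i}2\theta.$$

The signs $\epsilon_i$ are uniformly arranged with average either $p$ or $-p$. These losses are $L$-smooth and satisfy (1), with minimizer $-D$ or $D$ respectively. An output of the wrong sign has error at least $p\zeta D/4$.

For $SR$ independent signs, Pinsker's inequality bounds the total variation between the two cases by $1/4$. Repeated clients and sampling without replacement add at most $3/40$. The server therefore chooses the wrong sign with probability at least $1/4$ in one of the cases. Its error is $\Omega(\zeta D/\sqrt{SR})$. $\square$

## References

[1] A. Beck and M. Teboulle. Smoothing and first order methods: a unified framework. *SIAM J. Optim.*, 2012.

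[2] Z. Charles and J. Konečný. Convergence and accuracy trade-offs in federated learning and meta-learning. *AISTATS*, 2021.

[3] Z. Charles and K. Rush. Iterated vector fields and conservatism, with applications to federated learning. arXiv:2109.03973.

[5] C. Dwork, M. Naor, T. Pitassi and G. Rothblum. Differential privacy under continual observation. *STOC*, 2010.

[6] M. Glasgow, H. Yuan and T. Ma. Sharp bounds for federated averaging (Local SGD) and continuous perspective. *AISTATS*, 2022.

[8] C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. arXiv:1307.5001.

[9] T.-M. H. Hsu, H. Qi and M. Brown. Measuring the effects of non-identical data distribution for federated visual classification. arXiv:1909.06335.

[10] S. P. Karimireddy et al. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*, 2020.

[11] A. Khaled et al. Understanding outer optimizers in Local SGD: learning rates, momentum, and acceleration. arXiv:2509.10439.

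[12] G. Kim, J. Kim and B. Han. Communication-efficient federated learning with accelerated client gradient. *CVPR*, 2024. arXiv:2201.03172.

[16] S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Math.*, 1970.

[17] G. Lan. An optimal method for stochastic composite optimization. *Math. Program.*, 2012.

[19] T. Li et al. Federated optimization in heterogeneous networks. *MLSys*, 2020.

[20] B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

[21] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[22] R. Nochetto, G. Savaré and C. Verdi. A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations. *Comm. Pure Appl. Math.*, 2000.

[23] K. K. Patel et al. The limits and potentials of Local SGD for distributed heterogeneous learning with intermittent communication. *COLT*, 2024.

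[24] K. K. Patel et al. What's in a smoothness constant? Tighter rates for Local SGD with bounded second-order heterogeneity. arXiv:2607.14731.

[25] S. Reddi et al. Adaptive federated optimization. *ICLR*, 2021.

[26] M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

[27] B. Woodworth, B. Bullins, O. Shamir and N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. *COLT*, 2021.

[28] B. Woodworth, K. K. Patel and N. Srebro. Minibatch vs Local SGD for heterogeneous distributed learning. *NeurIPS*, 2020.

[29] B. Woodworth, J. Wang, A. Smith, B. McMahan and N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. *NeurIPS*, 2018.

[30] J. Xu, S. Wang, L. Wang and A. C.-C. Yao. FedCM: Federated learning with client-level momentum. arXiv:2106.10874.
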